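# THE GRADIENT COMPLEXITY OF A STRATEGY SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many matrix-vector products a deterministic algorithm needs to approximate a Nash equilibrium of a two-player zero-sum game, given the strategy set of one player and no restriction on the other. For every convex strategy set the answer is a geometric quantity that we call the spanning number. Its largest value in dimension $n$ is $\min\{n,(n/\epsilon)^{2/3}\}$ up to logarithmic factors. Thus at fixed accuracy a sublinear number of products always suffices, whether or not the set has a nice prox function. We obtain stronger bounds for sequential games.

## 1. Introduction

Gradient methods for zero-sum games access the payoff matrix only by multiplying it with vectors. In Nesterov's scheme [17] the number of products is governed by the niceness of two prox functions, one for each strategy set. Hoda, Gilpin and Peña [6] constructed such functions for sequential games. For uniform games of fixed depth $t$ with $k$ parallel information sets, their entropy bound is $O(k^{2t+2}/\epsilon)$. Later work [10, 2, 1] reduced the general bound to $O(\sqrt{\ln V_1\ln V_2}/\epsilon)$, where $V_i$ counts the deterministic realization plans of player $i$. This is $O(k^t/\epsilon)$ for uniform games, and the quantity $\ln V_i$ is optimal for online learning [1, 22].

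These results do not say what the strategy set costs when the goal is to solve the game. Better methods are known for special pairs of sets. Area convexity handles a cube against a simplex or a spectraplex [21, 7]. A simplex against a simplex or a Euclidean ball needs $\epsilon^{-2/3}$ products, up to logarithmic factors [8, 9]. For a general convex set in $\mathbb R^n$ and a general opponent, we know of no earlier bound below the $n$ products that read the whole matrix. An algorithm that sees only the opponent's best responses does need $\Omega(n)$ of them on a cube, even at constant accuracy [16].

We answer the question for every strategy set. In Section 4 we define a search game in which one tries to *span* a hidden point of the set. We prove that the length of this game equals the number of products needed against the worst opponent, up to constant factors in the count and in the accuracy.

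In Section 5 we determine the worst case over all sets. If one player's strategies lie in $\mathbb R^n$ and the payoffs lie in $[-1,1]$, then

$$O\big((n\log n/\epsilon)^{2/3}\big)$$

products suffice, whatever the shapes of the two sets and however large the second one is. This is optimal up to logarithmic factors until it reaches $n$. The lower bound already holds for an opponent of dimension polynomial in $n/\epsilon$.

We then return to sequential games. A player with $n$ sequences costs at most $(n/\epsilon^2)^{3/5}$ products, at any depth. For uniform complexes with the other parameters fixed, the exact order is $k^{t/2}/\epsilon$. Both statements ignore logarithmic factors. All our bounds count products made by deterministic algorithms, and we do not bound the remaining work.

## 2. Bilinear and sequential games

2.1. **Preliminaries.** Let $Q\subseteq\mathbb R^n$ and $Q_2\subseteq\mathbb R^{n_2}$ be nonempty compact convex sets. The first player picks $x\in Q$, the second picks $y\in Q_2$, and the first receives $\langle Ay,x\rangle$. Put

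$$f(x)=\min_{y\in Q_2}\langle Ay,x\rangle,\qquad \phi(y)=\max_{x\in Q}\langle Ay,x\rangle .$$

A pair $(\hat x,\hat y)\in Q\times Q_2$ is an *$\epsilon$-solution* if $\phi(\hat y)-f(\hat x)\le\epsilon$. We assume $0<\epsilon\le1$.

To fix the scale, let $B\supseteq Q$ be the unit ball of a norm $\|\cdot\|$ on $\mathbb R^n$. Let $B^\circ$ be the unit ball of the dual norm $\|\cdot\|_*$. We call $A$ *admissible* if $Ay\in B^\circ$ for all $y\in Q_2$. If $Q$ spans $\mathbb R^n$ we may take $B=\operatorname{conv}(Q\cup-Q)$. Admissibility then says exactly that all payoffs lie in $[-1,1]$.

An *algorithm* is deterministic and knows $Q$, $B$, $Q_2$ and $\epsilon$. It learns about $A$ only through products $Ap$ and $A^Tq$, with arbitrary vectors $p,q$ chosen adaptively. The *gradient complexity* $M(\epsilon)$ of $(Q,B)$ is the least number with the following property. For every $n_2$ and $Q_2$, some algorithm finds an $\epsilon$-solution for every admissible $A$ within $M(\epsilon)$ products. Clearly $M(\epsilon)\le n$.

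The letter $C$ denotes absolute constants, which may change from line to line.

2.2. **Sequence form.** In a sequential game with perfect recall, $Q$ is the *complex* of realization plans [24, 6]. Its coordinates are indexed by the player's $n$ sequences, and it is defined by

$$x\ge0,\qquad x(\varnothing)=1,\qquad x(\sigma_I)=\sum_{c\in C_I}x(\sigma_Ic)\quad\text{for each information set } I.$$

Here $\sigma_I$ is the sequence leading to $I$ and $C_I$ is the set of choices at $I$. The vertices of $Q$ are the deterministic plans, which are 0-1 vectors. For a complex we always take

$$B=\{z:\ |z|\le x\text{ for some }x\in Q\},\qquad B^\circ=\{u:\ \langle|u|,x\rangle\le1\text{ for all }x\in Q\},\tag{1}$$

where $|\cdot|$ is applied entrywise. If the leaf payoffs lie in $[-1,1]$ then $A$ is admissible, because the probabilities of the leaves sum to one.

Conversely, every admissible matrix with $Q_2$ a simplex comes from such a game. Let the second player secretly choose a column $u$. Define recursively

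$$\pi(s)=|u(s)|+\sum_{I:\,\sigma_I=s}\pi(I),\qquad \pi(I)=\max_{c\in C_I}\pi(\sigma_Ic).$$

Then $\pi(\varnothing)=\|u\|_*\le1$. After each sequence $s$ insert a chance node with the following outcomes, where a weight is the product of all chance probabilities from the root:

- each $I$ with $\sigma_I=s$, with weight $\pi(I)$;
- a leaf with payoff $\operatorname{sign}u(s)$, with weight $|u(s)|$;
- a leaf with payoff zero, with the remaining weight.

This is possible because $\pi(\sigma_Ic)\le\pi(I)$. We allow chance moves of probability zero. The expected payoff of a plan $x$ is then $\langle u,x\rangle$.

## 3. Tools from convex geometry

For a nonempty compact convex set $K\subseteq\mathbb R^n$, let $w(K)=\mathbb E\max_{x\in K}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. We use four known results.

**Theorem 3.1.** (Pajor and Tomczak-Jaegermann, [19]) *Let $K$ be a symmetric convex body and $\ell\ge1$ an integer. There is a subspace $E$ of codimension at most $\ell$ such that $\|u\|_2\le Cw(K)/\sqrt\ell$ for all $u\in K\cap E$.*

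**Theorem 3.2.** (Figiel and Tomczak-Jaegermann, Pisier, [3, 20]) *Every symmetric convex body in $\mathbb R^n$ has an invertible linear image $K$ with $w(K)\,w(K^\circ)\le Cn\ln(2n)$.*

For $\tau>0$ define

$$p_K(z)=(2\pi\tau^2)^{-n/2}\exp\Big(-\frac{\operatorname{dist}(z,K)^2}{2\tau^2}\Big),\qquad W(K)=\int_{\mathbb R^n} p_K(z)\,dz,$$

where the distance is Euclidean. The function $p_K$ is log-concave and increases with $K$. Up to scaling, $W$ is the Wills functional.

**Theorem 3.3.** (McMullen, Vitale, [14, 23]) $1\le W(K)\le\exp(w(K)/\tau)$.

**Theorem 3.4.** (Grünbaum's inequality, see [12]) *A closed halfspace containing the centroid of a log-concave density has probability at least $1/e$.*

## 4. The spanning number

4.1. **A search game.** Fix $(Q,B)$ and a margin $\delta>0$. In round $t=1,2,\dots$ a *searcher* names a vector $q_t\in\mathbb R^n$, as a function of the earlier replies. A *hider* replies with a vector $u_t$ such that

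$$u_t\in B^\circ\quad\text{and}\quad\langle u_t,q_s\rangle=0\ \text{ for all }s\le t.\tag{2}$$

The replies *survive* $T$ rounds if some $x^*\in Q$ satisfies $\langle u_t,x^*\rangle\ge\delta$ for all $t\le T$. In that case each $u_t$ certifies that $x^*$ has distance at least $\delta$ from the span of $q_1,\dots,q_t$.

The *spanning number* $\operatorname{sp}(\delta)$ is the largest $T$ such that, against every searcher, some sequence of replies survives $T$ rounds. It is less than $n$, since the searcher can name a basis. Our first main result identifies it with the gradient complexity.

**Theorem 4.1.** *For every pair $(Q,B)$,*

$$\operatorname{sp}(3\epsilon)\ \le\ M(\epsilon)\ \le\ 2\operatorname{sp}(\epsilon/3)+3 .$$

We prove the two inequalities as separate lemmas.

**Lemma 4.2.** *For every $Q_2$, an $\epsilon$-solution can be found with $2\operatorname{sp}(\epsilon/3)+3$ products.*

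**Lemma 4.3.** *There is a polytope $Q_2$ of dimension polynomial in $n/\epsilon$ on which every algorithm needs at least $\operatorname{sp}(3\epsilon)$ products. The same lower bound holds for a sufficiently large simplex $Q_2$.*

By Section 2.2, when $Q$ is a complex the lower bound is attained by sequential games with leaf payoffs in $[-1,1]$.

**Example 1.** Suppose that $Q$ has a prox function with range $D$ and strong convexity parameter $\rho$ in the norm $\|\cdot\|$. Let the searcher name the mirror descent iterates for the gains $u_t$. By (2) these iterates earn zero, so the usual regret bound gives $T\delta\le\sqrt{2DT/\rho}$. Hence $\operatorname{sp}(\delta)\le2D/(\rho\delta^2)$.

This argument uses only the equation $\langle u_t,q_t\rangle=0$. The upper bounds in Section 5 exploit the other equations in (2). □

4.2. **From searchers to algorithms.** The next algorithm resembles the double oracle method [13]. Its restricted game is played on a neighborhood of the linear span of the queries, in place of their convex hull.

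*Proof of Lemma 4.2.* Let $\delta=\epsilon/3$. Fix a searcher against which no replies survive $\operatorname{sp}(\delta)+1$ rounds. Pick $q_0\in Q$ and compute $A^Tq_0$. For $t=1,2,\dots$ do the following.

1. Obtain $q_t$ from the searcher and compute $A^Tq_t$. Now $A^T$ is known on $L_t=\operatorname{span}(q_0,\dots,q_t)$.
2. Let $Z_t=\{(x,q)\in Q\times L_t:\|x-q\|\le\delta\}$. Find a saddle point $((x_t,\bar q_t),y_t)$ of the known game
$$\nu_t=\max_{(x,q)\in Z_t}\ \min_{y\in Q_2}\ \langle A^Tq,y\rangle .$$
3. Compute $Ay_t$. Let $P_t=\{x\in Q:\langle Ay_s,x\rangle\ge\nu_t+2\delta\text{ for }s=1,\dots,t\}$. Stop if $P_t$ is empty.
4. Otherwise give the searcher a reply $u_t\in B^\circ$ that vanishes on $L_t$ and is at least $\delta$ on $P_t$.

The saddle point in step 2 exists because $Z_t$ is nonempty, compact and convex.

To justify step 4, let $x\in Q\cap(L_t+\delta B)$ and choose $q$ with $(x,q)\in Z_t$. Admissibility gives

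$$\langle Ay_t,x\rangle\le\langle Ay_t,q\rangle+\delta\le\nu_t+\delta .$$

So the convex sets $P_t$ and $L_t+\delta B$ are disjoint. Separate them by a functional $u_t$ with $\|u_t\|_*=1$ that is larger on $P_t$. It is bounded above on $L_t$, so it vanishes there. Its supremum on $L_t+\delta B$ is therefore $\delta$, as required.

The sets $Z_t$ increase, so $\nu_t$ is nondecreasing and the sets $P_t$ decrease. Any point of $P_t$ thus shows that $u_1,\dots,u_t$ survive $t$ rounds. Hence the algorithm stops at some $t\le\operatorname{sp}(\delta)+1$, after $2t+1$ products.

At that point $\max_{x\in Q}\min_{s\le t}\langle Ay_s,x\rangle<\nu_t+2\delta$. By the minimax theorem, some convex combination $\hat y$ of $y_1,\dots,y_t$ has $\phi(\hat y)<\nu_t+2\delta$. Finding it requires no further products. Admissibility also gives $f(x_t)\ge\nu_t-\delta$. So $(x_t,\hat y)$ is an $\epsilon$-solution. □

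4.3. **From algorithms to searchers.** We use a bidiagonal resisting oracle, as in [15, 9]. Here it is paired with an opponent each of whose vertices selects, up to a small error, one reply of the hider.

*Proof of Lemma 4.3.* Let $\delta=3\epsilon$. We may assume that $\operatorname{sp}(\delta)=T+1\ge1$, which implies $\delta\le1$. We show that $T$ products do not suffice.

*The opponent.* Let $N=\lceil512T^3/\delta^2\rceil$. For each word $h$ of length $1,\dots,T$ over $N$ letters, choose a unit vector $g_h\in\mathbb R^D$. We require $|\langle g_h,g_{h'}\rangle|\le1/N$ for distinct words of equal length. By Hoeffding's inequality, normalized random sign vectors achieve this with $D=O(N^2T\ln N)$.

For a word $h$ of length $T$, with prefixes $h|1,\dots,h|T$, put

$$y^h=(1,g_{h|1},\dots,g_{h|T})\in\mathbb R\times(\mathbb R^D)^T .$$

Let $Q_2$ be the convex hull of these points. Its dimension is polynomial in $T/\delta$. If $T=0$ then $Q_2=\{1\}$.

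*The oracle.* In round $t\le T$ we let the algorithm submit two vectors $q_t,p_t$ and receive both $A^Tq_t$ and $Ap_t$. Write $q_{T+1}$ for its output $\hat x$. The matrix will be

$$A=\frac45\Big(u_1v_0^T+\sum_{t=1}^T(u_{t+1}-u_t)v_t^T\Big),\tag{3}$$

where $v_0$ is the first coordinate vector, the $u_t$ satisfy (2), and $v_t$ is orthogonal to $p_1,\dots,p_t$. By these orthogonality relations, the summands of index at least $t$ contribute nothing to the answers in round $t$. Those answers depend only on $u_1,\dots,u_t$ and $v_0,\dots,v_{t-1}$. So the vectors can be chosen round by round.

We choose the $v_t$ while building a word $h^*$ letter by letter. In round $t$, let $P$ be the orthogonal projection of $\mathbb R^D$ onto the span of the $t$-th $\mathbb R^D$-blocks of $p_1,\dots,p_t$. Consider the $N$ one-letter extensions $h$ of $h^*|(t-1)$. The Gram matrix of their vectors has norm at most 2, so $\sum_h\|Pg_h\|_2^2\le2T$.

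Let $h^*|t$ be the first extension with $\|Pg_h\|_2^2\le2T/N$. Let $v_t$ equal $(I-P)g_{h^*|t}$ in block $t$ and zero elsewhere. Then for every word $h$ of length $T$,

$$\big|\langle v_t,y^h\rangle-\mathbf 1[h|t=h^*|t]\big|\le\frac1N+\sqrt{\frac{2T}N}\le\frac{\delta}{8T}.$$

If the longest common prefix of $h$ and $h^*$ has length $j$, the sum in (3) telescopes to give

$$Ay^h=\tfrac45(u_{j+1}+e_h),\qquad\|e_h\|_*\le\delta/4.\tag{4}$$

In particular, $A$ is admissible for all choices of the $u_t$ satisfying (2).

*The gap.* Under these rules $q_t$ is a function of $u_1,\dots,u_{t-1}$, so the algorithm defines a searcher. Choose replies that survive $T+1$ rounds against it, with witness $x^*$. By (4), $f(x^*)\ge\frac45\cdot\frac{3\delta}4$. Since $\langle u_{T+1},\hat x\rangle=0$, we also have

$$f(\hat x)\le\langle Ay^{h^*},\hat x\rangle\le\tfrac45\cdot\tfrac\delta4 .$$

Therefore $\phi(\hat y)-f(\hat x)\ge f(x^*)-f(\hat x)\ge2\delta/5>\epsilon$.

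Finally, $Q_2$ is the image of a simplex under a known matrix $E$. Each product with $AE$ or its transpose can be simulated by one product with $A$ or $A^T$. So the lower bound passes to the simplex. □

## 5. Complexity results

Our second main result gives the largest gradient complexity in each dimension.

**Theorem 5.1.** *For every pair $(Q,B)$ in $\mathbb R^n$,*

$$M(\epsilon)\le C\Big(\frac{n\ln(2n)}{\epsilon}\Big)^{2/3}.$$

*Conversely, for all sufficiently large $n$ and all $\epsilon\le1/96$, there is a symmetric polytope $Q=B$ of dimension at most $n$ with*

$$M(\epsilon)\ge\frac1C\min\Big\{\frac n{\ln^2n},\ \frac{(n/\epsilon)^{2/3}}{\ln^{1/3}n}\Big\}.$$

The next two subsections prove the theorem. The last two treat complexes.

5.1. **A searcher for every convex set.** The searcher first forces the replies to be short in the Euclidean norm. A short reply with margin $\delta$ is a deep cut, and we count deep cuts with the Wills functional. Intrinsic volumes and centroids of enlarged bodies have been used as search tools in [18, 5]. Deep cuts are used to obtain fast rates in [11].

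**Lemma 5.2.** $\operatorname{sp}(\delta)\le C+C\big(w(Q)\,w(B^\circ)/\delta\big)^{2/3}$.

*Proof.* Apply Theorem 3.1 to $B^\circ$, and spend the first $\ell$ rounds naming vectors that span $E^\perp$. By (2), all later replies satisfy

$$\|u\|_2\le r:=Cw(B^\circ)/\sqrt\ell.\tag{5}$$

Put $a=\delta/r$ and $\tau=a/2$. From now on the searcher maintains a set $K$, initially $Q$. It names the centroid $q$ of $p_K$, receives $u$, and replaces $K$ by $K'=\{x\in K:\langle u,x\rangle\ge\delta\}$. As long as the replies survive, $K'$ is nonempty. We claim that then

$$W(K')\le W(K)/(1+e^{-1}).\tag{6}$$

Let $\theta=u/\|u\|_2$ and $H=\{z:\langle\theta,z\rangle\le0\}$. Every $x\in K'$ has $\langle\theta,x\rangle\ge a$. So for $z\in H$ and $x\in K'$,

$$\|z+a\theta-x\|_2^2=\|z-x\|_2^2+2a\langle\theta,z-x\rangle+a^2\le\|z-x\|_2^2-a^2 .$$

It follows that $p_{K'}(z)\le e^{-2}p_{K'}(z+a\theta)$ on $H$. Hence $\int_Hp_{K'}\le e^{-2}W(K')$.

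By (2), the halfspace $H$ contains the centroid $q$. Theorem 3.4 gives

$$\int_{\mathbb R^n\setminus H}p_{K'}\le\int_{\mathbb R^n\setminus H}p_K\le(1-e^{-1})W(K).$$

Adding the two estimates gives $(1-e^{-2})W(K')\le(1-e^{-1})W(K)$, which is (6).

If the replies survive $j$ rounds of this second phase, then (6) and Theorem 3.3 give $(1+e^{-1})^j\le\exp(2r\,w(Q)/\delta)$. Thus $j\le7r\,w(Q)/\delta$, and

$$\operatorname{sp}(\delta)\le\ell+\frac{C\,w(Q)\,w(B^\circ)}{\delta\sqrt\ell}.$$

Take $\ell=1+\lfloor(w(Q)w(B^\circ)/\delta)^{2/3}\rfloor$. □

The spanning number does not change when an invertible linear map is applied to $Q$ and $B$. Also $w(Q)\le w(B)$. So Lemma 5.2, Theorem 3.2 and Theorem 4.1 give the upper bound in Theorem 5.1.

5.2. **A hardest convex set.** The hard set is built from random polytopes, in the spirit of Gluskin [4]. We need families of vectors such that, after any projection of large rank, each family still has a long member that is nearly orthogonal to all the other vectors.

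**Lemma 5.3.** *Let $d$ be sufficiently large, $1\le s\le d$, $N=d^4$ and $\lambda=10\sqrt{\ln d/d}$. There are unit vectors $g_{ji}\in\mathbb R^d$, for $j\le s$ and $i\le N$, with the following property. For every orthogonal projection $\Pi$ of rank at least $d/2$ and every $j$, there is an $i$ such that*

$$\langle\Pi g_{ji},g_{ji}\rangle\ge\tfrac18\quad\text{and}\quad|\langle\Pi g_{ji},g_{j'i'}\rangle|\le\lambda\ \text{ for all }(j',i')\ne(j,i).\tag{7}$$

*Proof.* Draw the vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. There are at most $d^5$ of them. We show that the following hold with probability tending to one.

(a) For each $j$, $\frac1N\sum_ig_{ji}g_{ji}^T\succeq\frac1{2d}I$.

(b) For each $z$ with $\|z\|_2\le1$, fewer than $d$ of the vectors satisfy $|\langle z,g\rangle|>\lambda$.

(c) For each matrix $\Pi$ of spectral norm at most one, there are no $d^2$ disjoint pairs $(g,g')$ of the vectors with $|\langle\Pi g,g'\rangle|>\lambda$.

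In (a) the diagonal entries equal $1/d$. By Hoeffding's inequality, an off-diagonal entry exceeds $1/(2d^2)$ in absolute value with probability at most $2e^{-d^2/8}$. A union bound and diagonal dominance give (a).

For fixed $z$ with $\|z\|_2\le1$, Hoeffding's inequality gives

$$\Pr\big(|\langle z,g\rangle|>\lambda/2\big)\le2e^{-d\lambda^2/8}=2d^{-12.5}.$$

The unit ball of a normed space of dimension $p$ has a $(\lambda/2)$-net of size at most $(1+4/\lambda)^p\le d^{p/2}$. A violation of (b) or (c) gives a violation with threshold $\lambda/2$ at a point of the corresponding net. Distinct vectors are independent, and so are disjoint pairs. Hence (b) and (c) fail with probabilities at most

$$d^{d/2}\big(d^5\cdot2d^{-12.5}\big)^d=(2d^{-7})^d\quad\text{and}\quad d^{d^2/2}\big(d^{10}\cdot2d^{-12.5}\big)^{d^2}=(2d^{-2})^{d^2}.$$

Fix vectors satisfying (a)–(c), and let $\Pi$ be a projection as in the statement. Form a graph on the indices $(j,i)$, joining two when their vectors satisfy $|\langle\Pi g,g'\rangle|>\lambda$. By (c), the endpoints of a maximal matching form a vertex cover of size less than $2d^2$. By (b), all degrees are less than $d$. So fewer than $2d^3$ vertices have a neighbor.

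By (a), the numbers $\langle\Pi g_{ji},g_{ji}\rangle\in[0,1]$ have average at least $1/4$ over $i$. So at least $N/7$ of them are at least $1/8$. Since $N/7>2d^3$, one of these indices is isolated, and it satisfies (7). □

Using these vectors, define

$$Z=\sum_{j=1}^s\operatorname{conv}\{\pm g_{j1},\dots,\pm g_{jN}\}\subseteq\mathbb R^d,\qquad Q=B=Z^m\subseteq\mathbb R^{md}.\tag{8}$$

By (a), $Q$ has full dimension. It is a linear image of the complex of a player who makes one choice at one of $ms$ parallel information sets.

**Lemma 5.4.** *Suppose that $ms\le d/4$ and $s\le d/(51200\ln^2d)$. Then the polytope (8) has $\operatorname{sp}(\delta)\ge ms$ whenever $\delta\le\frac1{16(1+s\lambda)}$.*

*Proof.* Fix a searcher. The hider treats the $m$ blocks in turn and spends $s$ rounds on each. In the $j$-th round of a block it selects a vector $g_j$ from the $j$-th family, as follows.

Let $\Pi_j$ project $\mathbb R^d$ onto the orthogonal complement of $g_1,\dots,g_{j-1}$ and of this block's components of all vectors named so far. Its rank is at least $d-s-ms\ge d/2$. Let $g_j$ satisfy (7) for $\Pi_j$. The hider then draws a fresh uniform sign $\xi_j$ and replies with

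$$u_j=\frac{\xi_j\,\Pi_jg_j}{1+s\lambda}$$

in the current block and zero elsewhere. By (7), $\max_{z\in Z}\langle\Pi_jg_j,z\rangle\le1+s\lambda$. So the reply satisfies (2).

Let $x^*\in Q$ have component $\sum_j\xi_jg_j$ in each block. Since $\Pi_jg_l=0$ for $l<j$,

$$(1+s\lambda)\langle u_j,x^*\rangle=\langle\Pi_jg_j,g_j\rangle+\sum_{l>j}\xi_l\xi_j\langle\Pi_jg_j,g_l\rangle .$$

The first term is at least $1/8$. Each $g_l$ is selected before $\xi_l$ is drawn, so the sum is a martingale with increments at most $\lambda$ in absolute value. By Azuma's inequality, it falls below $-1/16$ with probability at most

$$\exp\big(-1/(512s\lambda^2)\big)\le1/d .$$

There are at most $d/4$ rounds. So for some choice of signs every reply has $\langle u,x^*\rangle\ge\frac1{16(1+s\lambda)}$. □

*Proof of the lower bound in Theorem 5.1.* Let $\gamma=10^{-5}$ and put

$$d=\Big\lfloor\gamma\min\Big\{\frac n{\ln^2n},\frac{(n/\epsilon)^{2/3}}{\ln^{1/3}n}\Big\}\Big\rfloor,\qquad m=\lfloor n/d\rfloor,\qquad s=\lfloor d/(4m)\rfloor .$$

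Since $d^2/n\to\infty$ uniformly in $\epsilon$, for large $n$ we have $s\ge1$ and $d/8\le ms\le d/4$. Also $s\le d^2/(2n)$. It follows that

$$s\le\frac{\gamma d}{2\ln^2n}\le\frac d{51200\ln^2d}\qquad\text{and}\qquad s\lambda\le\frac{5d^{3/2}\sqrt{\ln n}}n\le\frac{5\gamma^{3/2}}\epsilon\le\frac1{96\epsilon}.$$

Hence $48\epsilon(1+s\lambda)\le1$, and Lemma 5.4 applies with $\delta=3\epsilon$. Theorem 4.1 gives $M(\epsilon)\ge d/8$. □

5.3. **General complexes.** Theorem 5.1 applies to every sequential game. At fixed accuracy, however, complexes are polynomially easier than the hardest convex sets.

**Theorem 5.5.** *A complex with $n$ sequences has $M(\epsilon)\le C\,(n/\epsilon^2)^{3/5}\ln^{5/2}(2n)$.*

*Proof.* Let $L=\ln(2n)$ and $\delta=\epsilon/3$.

Partition the sequences greedily into classes $U_1,U_2,\dots$, where $U_c$ is a largest set of remaining sequences contained in the support of one deterministic plan. The sizes are nonincreasing, so $|U_c|\le n/c$. For $j\ge0$ let $G_j$ be the union of the classes with $2^j\le c<2^{j+1}$. There are $J\le CL$ nonempty groups $G_j$.

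By the greedy rule, every deterministic plan has $\ell_1$-norm at most $\alpha_j=n2^{-j}$ on $G_j$. By convexity, so does every $x\in Q$. By (1), every $u\in B^\circ$ has $\ell_1$-norm at most one on each class.

Fix an integer $\ell\ge1$. For each class in a group with $2^j\le\ell$, apply Theorem 3.1 to the $\ell_1$-ball on that class, with codimension $\lfloor\ell2^{-j}\rfloor$. This ball has $w\le\sqrt{2L}$. After at most $J\ell$ rounds, every reply has Euclidean norm at most

$$r_j=C\sqrt{2^jL/\ell}$$

on each class of $G_j$. For $2^j>\ell$ the same bound holds automatically. On $G_j$ we thus have $\|u\|_2^2\le2^jr_j^2$ and $\|u\|_\infty\le r_j$.

For the next $T$ rounds the searcher runs one online learner on the projection of $Q$ to each group. The gains are the replies restricted to that group. The searcher names the concatenation of the learners' iterates. Put $\Lambda=nL^{3/2}\ell^{-2/3}$.

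If $2^j\le\ell^{1/3}$, use projected gradient ascent. Its regret is at most $\sqrt{\alpha_j2^jr_j^2T}\le C\sqrt{\Lambda T}$.

Otherwise use mirror descent with the divergence $D(x,x')=\sum_i\big(x_i\ln(x_i/x_i')-x_i+x_i'\big)$. Start at the $D$-projection of the constant vector $1/n$. For a step size $\eta\le1/r_j$,

$$D(x_t,x_te^{\eta u})\le\eta^2\sum_ix_{t,i}u_i^2\le\eta^2r_j\langle|u|,x_t\rangle\le\eta^2r_j .$$

The standard mirror descent inequality then bounds the regret by $(1+\alpha_j\ln n)/\eta+\eta r_jT$. Since $2^j>\ell^{1/3}$, we have $(1+\alpha_j\ln n)r_j\le C\Lambda$. So the best $\eta\le1/r_j$ gives regret at most $C(\Lambda+\sqrt{\Lambda T})$.

By (2), the learners' gains sum to zero in each round. If the replies survive, then

$$T\delta\le CJ(\Lambda+\sqrt{\Lambda T}).$$

This fails when $T$ is a large enough constant multiple of $J^2\Lambda/\delta^2$, rounded up. Hence

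$$\operatorname{sp}(\delta)\le CL\ell+CnL^{7/2}\ell^{-2/3}\delta^{-2}.$$

Take $\ell=\lceil(n/\delta^2)^{3/5}L^{3/2}\rceil$ and apply Theorem 4.1. □

5.4. **Uniform complexes.** A uniform complex of type $\mathcal Q(a,k,b,t)$ has $t$ levels and $k$ information sets at the first level [6]. Every information set has $a$ choices. Before the last level, $b$ of these choices are each followed by $k$ parallel information sets. We assume $a,k\ge2$ and $b\ge1$.

**Theorem 5.6.** *Let $Q$ be uniform of type $\mathcal Q(a,k,b,t)$, with $n$ sequences, and let $k^{-t/2}\le\epsilon\le1/6$. Then*

$$\Big\lfloor\frac{k^{t/2}}{36\,\epsilon\sqrt{\ln(4k^t)}}\Big\rfloor\ \le\ M(\epsilon)\ \le\ \frac{C\,a^tk^{t/2}\sqrt{\ln(2n)}}{\epsilon}.$$

*In particular, for fixed $a,b,t$ the gradient complexity is $k^{t/2}/\epsilon$ up to logarithmic factors.*

*Proof.* For the upper bound let $\delta=\epsilon/3$. Every $x\in Q$ has $\|x\|_2^2\le\|x\|_1\le R^2:=2k^t$. The plan that chooses uniformly at every information set has all entries at least $a^{-t}$. By (1), $\|u\|_1\le a^t$ on $B^\circ$, and so $w(B^\circ)\le a^t\sqrt{2\ln(2n)}$.

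The searcher spends $\ell$ rounds enforcing (5). After that it always names the sum of the replies received in this second phase. Each reply is orthogonal to that sum, so after $j$ such rounds the sum has Euclidean norm at most $r\sqrt j$. Survival implies $j\delta\le Rr\sqrt j$. Therefore

$$\operatorname{sp}(\delta)\le\ell+\frac{CR^2w(B^\circ)^2}{\ell\delta^2}.$$

Take $\ell=\lceil R\,w(B^\circ)/\delta\rceil$ and apply Theorem 4.1.

For the lower bound let $\delta=3\epsilon$ and $m=k^t$. Let $T$ be the left side of the claim, and assume $T\ge1$. Note that $T\le m/36$.

A deterministic plan that always continues reaches $m$ information sets $I$ at the last level. At each of them fix two choices, with sequences $I^+$ and $I^-$. The linear map

$$x\mapsto\big(x(I^+)-x(I^-)\big)_I$$

sends $Q$ onto the cube $[-1,1]^m$. By (1), it pulls back every functional of $\ell_1$-norm at most one to an element of $B^\circ$. So it suffices to survive $T$ rounds on the cube.

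Let $d=4T$. Take $\beta=\lfloor m/d\rfloor\ge m/(8T)$ disjoint blocks of $d$ coordinates, and assign at most $s=\lceil T/\beta\rceil$ rounds to each block.

In round $i$, consider the vectors of $[-1,1]^d$, on the assigned block, that are orthogonal to all named vectors and to all earlier replies. At most $2T$ equations are imposed. So a vertex $z_i$ of this polytope has at least $d/2$ coordinates equal to $\pm1$. Reply with $\xi_iz_i/d$, where $\xi_i$ is a fresh uniform sign.

Put $x^*=\mu^{-1}\sum_i\xi_iz_i$, where $\mu=1$ if $s=1$ and $\mu=\sqrt{2s\ln(4m)}$ otherwise. If $s=1$, this point lies in the cube. If $s>1$, it does so with probability at least $1/2$, by Azuma's inequality and a union bound.

The $z_i$ are orthogonal, so every reply has inner product at least $1/(2\mu)$ with $x^*$. If $s=1$, this is $1/2\ge\delta$. If $s>1$, then $s\le16T^2/m$, and so $\mu\le\sqrt{32}/(12\delta)\le1/(2\delta)$. In both cases $\operatorname{sp}(\delta)\ge T$, and Theorem 4.1 applies. □

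*Remark 5.7.* The algorithm of Lemma 4.2 stores all its products and solves auxiliary convex problems. It does not have the linear cost per iteration of [6]. Our lower bounds leave open randomized algorithms, and the case in which both players have dimension $n$. For arbitrary complexes at fixed accuracy, Theorems 5.5 and 5.6 place the worst-case exponent of $n$ between $1/2$ and $3/5$, and we do not determine it.
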